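\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lra}{\leftrightarrow}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\un}[1]{\mathord{?}#1}
\newcommand{\att}[1]{\mathsf{#1}}
\newcommand{\fpsp}{\mathrm{FP}^{\#\mathrm{P}}}

\title{The Consistency of Cell-Independent Relations:\\
A Trichotomy for All Sets of Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cell-independent relation, the cells of designated attributes hold independent finite distributions over values. For a fixed set of functional dependencies (FDs), one can ask whether some sample is consistent, which consistent sample is most probable, and how likely consistency is. Gilad, Imber and Kimelfeld classified the data complexity of these problems for unary FDs, single FDs and matching constraints, and left the general case open. We classify every set of FDs, for every choice of uncertain attributes. There are three cases. In the first, all three problems are solvable in polynomial time. In the second, a most probable consistent sample can be found in polynomial time, and the probability of consistency is $\fpsp$-complete but has a fully polynomial randomized approximation scheme. In the third, the existence of a consistent sample is NP-complete and the probability is $\fpsp$-complete. The lower bounds hold even if every cell is uniform over at most three values, and the case of a given FD set can be determined in polynomial time.
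\end{abstract}

\section{Introduction}

A tool that imputes or corrects a table often returns several weighted candidates for a cell. Gilad, Imber and Kimelfeld~\cite{GIK} model such output as a \emph{Cell-Independent Relation} (CIR). The schema declares some attributes uncertain, and each cell of such an attribute is an independent random value. A sample of a CIR may violate functional dependencies (FDs) that the true data is known to obey, and this leads to three problems. \emph{Possible consistency} asks whether any sample obeys the FDs. The \emph{most probable database} (MPD) problem asks for a likeliest sample that does. The \emph{probability of consistency} is the total probability of these samples.

The main theorem of~\cite{GIK} is a trichotomy for \emph{unary} FDs, whose left sides have one attribute. All three problems are tractable if no uncertain attribute determines another attribute. Otherwise, the probability of consistency is $\fpsp$-complete. MPD remains tractable if each uncertain attribute that determines another one is equivalent to a certain attribute, and possible consistency is NP-complete if not. The same paper classifies single FDs and matching constraints $X\lra Y$, and proves hardness for nontrivial FD sets with nonempty left sides when all attributes are uncertain. It poses the classification of arbitrary FD sets as an open problem. We solve that problem.

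\begin{example}\label{ex:intro}
We extend a scenario from~\cite{GIK}. A table of appointments has the certain attributes $\att{room}$, $\att{time}$ and $\att{patient}$, and the uncertain attribute $\un{\att{specialist}}$. Consider the following sets.
\begin{align*}
\Delta_1&=\{\att{patient}\to\un{\att{specialist}},\quad \att{patient}\;\un{\att{specialist}}\to\att{room}\}\\
\Delta_2&=\{\att{room}\;\att{time}\lra\un{\att{specialist}}\;\att{time},\quad \un{\att{specialist}}\;\att{time}\to\att{patient}\}\\
\Delta_3&=\{\att{room}\;\att{time}\lra\un{\att{specialist}}\;\att{time},\quad \att{patient}\to\un{\att{specialist}}\}
\end{align*}
In none of them does $\un{\att{specialist}}$ alone determine another attribute, so the criteria for unary FDs do not tell them apart. We will see that they fall in three different cases. In particular, possible consistency is NP-complete for $\Delta_3$, although it is tractable for each of the two constraints in $\Delta_3$.
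\end{example}

\paragraph{Results.}
Call an FD set \emph{left-certain} if it is equivalent to one with only certain attributes on the left sides. Call it \emph{decomposable} if it is equivalent to the union of a set with certain left sides and any number of matching constraints, where each matching constraint has one side that is entirely certain, and no two of these parts share an uncertain attribute. Our main result, Theorem~\ref{thm:main}, is that Table~\ref{tab:main} gives the data complexity for every set of FDs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}\hline
\textbf{FD set}&\textbf{Possibility}&\textbf{MPD}&\textbf{Probability}&\textbf{FPRAS}\\\hline
Left-certain&PTime&PTime&PTime&yes\\
Other decomposable&PTime&PTime&$\fpsp$-complete&yes\\
Not decomposable&NP-complete&NP-hard&$\fpsp$-complete&no, unless NP${}={}$RP\\\hline
\end{tabular}
\caption{The classification. The last column says whether the probability of consistency has a fully polynomial randomized approximation scheme.}\label{tab:main}
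\end{table}

The lower bounds need only uniform distributions over at most three values. The row of a given FD set can be found in time polynomial in the size of the schema and the FDs. The table also shows that two patterns observed in~\cite{GIK} hold for all FD sets, assuming $\mathrm{P}\ne\mathrm{NP}$: MPD is tractable exactly when possible consistency is, and the probability of consistency is never tractable when MPD is not.

The exact algorithms behind the table are those of~\cite{GIK}. Our main contribution is the proof that, after a suitable rewriting of the FDs, they cover every tractable case. We identify four configurations of closed attribute sets, called \emph{obstructions}, and show that each one causes NP-hardness. Two of them generalize the hard cases $\un{B}\to A$ and $\un{A}\lra\un{B}$ of~\cite{GIK}. The other two come from the interaction of FDs with larger left sides. We then prove that an FD set without an obstruction is decomposable (Theorem~\ref{thm:structure}).

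\paragraph{Related work.}
When tuples rather than cells are uncertain, MPD was classified for unary FDs by Gribkoff, Van den Broeck and Suciu~\cite{GVS}, and for all FDs by Livshits, Kimelfeld and Roy~\cite{LKR}. Like the fact-wise reductions used in~\cite{LKR}, our reductions fill columns so as to control where two tuples agree. Kimelfeld and Livshits~\cite{KL} recently classified optimal update repairs for unary FDs. In that problem any cell may receive any value, so a consistent outcome always exists.

A CIR without its probabilities is a \emph{vague table}, and Badia and Lemire~\cite{BL} showed that it is NP-complete in general to decide whether such a table has a world that satisfies a set of FDs. Alattar and Sali~\cite{AS} study nulls that range over the values visible in their column. They test a single key by bipartite matching and prove NP-completeness for collections of keys. Neither work classifies the fixed FD sets with designated uncertain attributes. Our approximation scheme is an application of the algorithm of Jerrum, Sinclair and Vigoda~\cite{JSV} for the permanent.

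\paragraph{Organization.}
Sections~\ref{sec:prelim}--\ref{sec:problems} fix the notation, the model and the problems. Section~\ref{sec:cases} gives algorithms for decomposable sets and hardness results for obstructions. Section~\ref{sec:general} proves the classification, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Relations.}
A \emph{schema} $R$ is a finite set of attributes. A relation $r$ over $R$ assigns a tuple $r[i]$ to each of finitely many identifiers $i$, and $r[i][X]$ is the restriction of that tuple to $X\subseteq R$. The \emph{agree set} of two tuples is the set of attributes on which they are equal. We write $Z+B$ for $Z\cup\{B\}$ and $Z-B$ for $Z\setminus\{B\}$.

\paragraph{Functional dependencies.}
An FD has the form $X\to Y$ with $X,Y\subseteq R$, where $X$ may be empty. A set $Z\subseteq R$ \emph{violates} it if $X\subseteq Z$ and $Y\not\subseteq Z$. Given a set $F$ of FDs, $Z$ is \emph{closed} if it violates no member of $F$. A relation \emph{satisfies} $F$ if the agree set of every two of its tuples is closed. This is the usual notion of satisfaction, in the language of~\cite{BDFS}.

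An intersection of closed sets is closed. The least closed superset $Z^+$ of $Z$ is computable in time polynomial in the size of $R$ and $F$, and $F$ implies $X\to Y$ exactly when $Y\subseteq X^+$. Two FD sets are \emph{equivalent} if they imply each other, that is, if they have the same closed sets. The \emph{matching constraint} $X\lra Y$ is the set $\{X\to Y,\,Y\to X\}$.

\section{Cell-Independent Relations}\label{sec:cir}

We use the model of~\cite{GIK}. Each attribute of $R$ is either \emph{certain} or \emph{uncertain}. In examples, uncertain attributes carry a question mark. We write $\cert(Z)$ for the set of certain attributes in $Z$, and call $Z$ \emph{certain} if $Z=\cert(Z)$.

A CIR $U$ over $R$ is a relation in which every cell of an uncertain attribute holds a distribution over values. An ordinary value in such a cell stands for a distribution with one outcome. A \emph{sample} of $U$ is obtained by choosing a value from the support of each distribution, and its probability is the product of the probabilities of the choices. A sample is \emph{consistent} if it satisfies $F$. The total probability of the consistent samples is denoted $\Pr_U(F)$.

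\section{Consistency Problems}\label{sec:problems}

\begin{definition}[\cite{GIK}]
For fixed $R$ and $F$, the input to each of the following problems is a CIR $U$ over $R$.
\begin{enumerate}
\item \emph{Possible consistency}: decide whether $U$ has a consistent sample.
\item \emph{MPD}: return a consistent sample of greatest probability, or report that there is none.
\item \emph{Probability of consistency}: compute $\Pr_U(F)$.
\end{enumerate}
\end{definition}

\subsection{Complexity Assumptions}
Distributions are finite and are listed explicitly, with rational probabilities. The schema, its uncertain attributes and the FDs are fixed, except when we discuss how to recognize the cases of the classification. An \emph{FPRAS} for $\Pr_U(F)$ takes $U$ and $\varepsilon\in(0,1)$, runs in time polynomial in $|U|$ and $1/\varepsilon$, and with probability at least $3/4$ returns $\Pr_U(F)$ up to a factor of $1\pm\varepsilon$. Completeness for $\fpsp$ is under polynomial-time Turing reductions.

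\subsection{Preliminary Observations}\label{sec:obs}
Equivalent FD sets define the same problems. Possible consistency is in NP, and the probability of consistency is in $\fpsp$~\cite[Section~4.2]{GIK}. If possible consistency is NP-hard, then so is MPD. In that case $\Pr_U(F)$ also has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$. Indeed, an FPRAS tells zero from nonzero with bounded error, and $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$~\cite{Ko}.

We also use three known results.
\begin{itemize}
\item Satisfiability is NP-complete for \emph{non-mixed} 3CNF formulas, in which the literals of each clause are all positive or all negative~\cite{Gold,DD}.
\item Counting the perfect matchings of a 3-regular bipartite graph is \#P-complete~\cite{DL}.
\item The permanent of a square matrix with nonnegative rational entries has an FPRAS~\cite{JSV}.
\end{itemize}

\section{Decompositions and Obstructions}\label{sec:cases}

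This section gives sufficient conditions for tractability and for hardness. Section~\ref{sec:general} will show that they leave no gap.

\subsection{Algorithms}

\begin{definition}\label{def:decomp}
A \emph{decomposition} of $F$ is an equivalent set $F_0\cup F_1\cup\dots\cup F_m$, with $m\ge0$, such that:
\begin{enumerate}
\item every FD in $F_0$ has a certain left side;
\item for $j\ge1$, the part $F_j$ is a matching constraint $X_j\lra Y_j$ where $X_j$ is certain;
\item every uncertain attribute occurs in at most one of $F_0,\dots,F_m$.
\end{enumerate}
We call $F$ \emph{decomposable} if it has a decomposition, and \emph{left-certain} if it has one with $m=0$.
\end{definition}

The exact algorithms in the next proposition come from~\cite[Sections~5 and~6.1]{GIK}. We spell them out because the FPRAS uses their form.

\begin{proposition}\label{prop:alg}
If $F$ is decomposable, then MPD is solvable in polynomial time and $\Pr_U(F)$ has an FPRAS. If $F$ is left-certain, then $\Pr_U(F)$ is computable in polynomial time.
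\end{proposition}

\begin{proof}
Fix a decomposition. Assign each uncertain attribute to the part in which it occurs, or to $F_0$ if there is none. Whether a sample satisfies $F_j$ depends only on the choices in the columns assigned to $F_j$. Hence $\Pr_U(F)=\prod_j\Pr_U(F_j)$, and MPD can be solved for each part separately.

\emph{The part $F_0$.} Split the right sides into single attributes, and check directly the FDs whose right side is certain. For an uncertain attribute $A$ assigned to $F_0$, connect two tuples if they agree on the left side of some FD $W\to A$ in $F_0$. These FDs hold exactly when $A$ is constant on every connected component. The probability that a component takes the value $a$ throughout is the product of the probabilities of $a$ in its cells. For MPD, we choose the best $a$ for each component. For $\Pr_U(F_0)$, we sum over $a$ and multiply over all components and attributes.

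\emph{A part $X\lra Y$ with $X$ certain.} Partition the tuples by their $X$-values into groups $g_1,\dots,g_p$. Let $y_1,\dots,y_q$ be the $Y$-values that some tuple can take. There are polynomially many, since $R$ is fixed. For a random sample $r$, put
\[
w_{ab}=\prod_{i\in g_a}\Pr\bigl(r[i][Y]=y_b\bigr).
\]
The constraint holds exactly when there is an injection $h:\{1,\dots,p\}\to\{1,\dots,q\}$ such that, for every $a$, all tuples of $g_a$ take the value $y_{h(a)}$. This is impossible if $p>q$. Otherwise,
\[
\Pr\nolimits_U(X\lra Y)=\sum_h\prod_{a=1}^p w_{a,h(a)}=\frac{\mathrm{per}(N)}{(q-p)!},
\]
where $N$ is the matrix $(w_{ab})$ with $q-p$ rows of ones appended.

Maximizing the product over $h$ is an assignment problem on the positive entries. It can be solved exactly by successive shortest augmenting paths, using the Bellman--Ford algorithm with products in place of sums. Every number that arises is a product of polynomially many entries and their inverses, so it has polynomial length.

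For the FPRAS, estimate each of the $m$ permanents by~\cite{JSV} with relative error $\varepsilon/(2m)$, and take medians to reduce each failure probability to $1/(4m)$. Then multiply the resulting estimates of $\Pr_U(F_j)$ by the exact value $\Pr_U(F_0)$.
\end{proof}

\subsection{Hardness}

Suppose that two tuples agree, outside an uncertain attribute $B$, precisely on the set $S$. Their agree set is then $S$ or $S+B$. The following terms describe what consistency requires of their $B$-values.

\begin{definition}\label{def:types}
Let $B$ be an uncertain attribute. A set $S\subseteq R-B$ is:
\begin{itemize}
\item \emph{$B$-free} if $S$ and $S+B$ are both closed (the values are unrestricted);
\item \emph{$B$-separating} if $S$ is closed and $S+B$ is not (the values must differ);
\item \emph{$B$-joining} if $S+B$ is closed and $S$ is not (the values must be equal).
\end{itemize}
An attribute $B$ is \emph{active} if it is uncertain and some set is $B$-separating.
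\end{definition}

Every closed set that omits $B$ is either $B$-free or $B$-separating. We first settle the exact computation of the probability.

\begin{lemma}\label{lem:leftcertain}
$F$ is left-certain if and only if no attribute is active.
\end{lemma}

\begin{proof}
If all left sides are certain, then a closed set remains closed when an uncertain attribute is added, so no attribute is active. Conversely, suppose that no attribute is active, and let $X\to Y$ be in $F$. Adding the uncertain attributes of $X$ to $\cert(X)^+$ one at a time shows that $\cert(X)^+\cup X$ is closed. This set therefore contains $Y$. Thus $F$ implies $\cert(X)\to Y\setminus X$, which in turn implies $X\to Y$. Replacing every FD in this way gives an equivalent set with certain left sides.
\end{proof}

\begin{proposition}\label{prop:count}
If $F$ is not left-certain, then the probability of consistency is $\fpsp$-complete, even if every cell is uniform over at most three values.
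\end{proposition}

\begin{proof}
By Lemma~\ref{lem:leftcertain}, there is a $B$-separating set $S$ for some uncertain $B$. We adapt the reduction of~\cite{GIK} for $A\lra\un{B}$. Take a 3-regular bipartite graph with $n$ vertices on each side. For each left vertex $v$, create a tuple with the value $0$ throughout $S$, the value $v$ throughout $R\setminus(S+B)$, and the uniform distribution over the neighbors of $v$ in $B$. Outside $B$, any two tuples agree precisely on $S$. A sample is therefore consistent exactly when its $B$-values are distinct, and the graph has $3^n\Pr_U(F)$ perfect matchings.
\end{proof}

We turn to possible consistency.

\begin{definition}\label{def:obstruction}
An \emph{obstruction} of $F$ is any of the following, where $B$ is an uncertain attribute.
\begin{description}
\item[(O1)] A $B$-separating set $S$ and a $B$-free set $T$ with $S\subseteq T$.
\item[(O2)] Two $B$-separating sets $S$ and $T$ such that $S\cap T$ is $B$-free.
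\item[(O3)] A $B$-separating set $S$ and a $B$-joining set $T$ such that $S\cap T$ is $B$-free.
\item[(O4)] Closed sets $M\subsetneq K$, with no closed set strictly between them, such that $K\setminus M$ has at least two attributes and all of them are uncertain.
\end{description}
\end{definition}

\begin{example}
Each set below has an obstruction of the indicated type. The schema consists of the attributes shown.
\begin{center}
\begin{tabular}{lll}
(O1)&$\{\un{B}\to A\}$&$S=\emptyset$, $T=\{A\}$\\
(O2)&$\{A\lra\un{B}\,C,\ \ A\lra\un{B}\,D\}$&$S=\{C\}$, $T=\{D\}$\\
(O3)&$\{A\lra\un{B}\,C,\ \ D\to\un{B}\}$&$S=\{C\}$, $T=\{D\}$\\
(O4)&$\{\un{A}\lra\un{B}\}$&$M=\emptyset$, $K=\{\un{A},\un{B}\}$
\end{tabular}
\end{center}
\end{example}

A \emph{selection} for a CNF formula picks one literal from each clause. It is \emph{compatible} if it never picks both a variable and its negation. A formula is satisfiable exactly when it has a compatible selection.

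\begin{lemma}\label{lem:selection}
Suppose that $F$ has an obstruction. Given a non-mixed formula with $n\ge2$ nonempty clauses $c_0,\dots,c_{n-1}$, one can construct in polynomial time a CIR with the following properties.
\begin{enumerate}
\item Each clause has a \emph{clause cell}, whose possible values are in bijection with its literals.
\item Every other cell is uniform over at most two values.
\item The selections that the consistent samples make in the clause cells are exactly the compatible selections.
\end{enumerate}
\end{lemma}

\begin{proof}
We specify only the supports of the clause cells, since their probabilities play no role. The constructions for (O1) and (O4) extend those of~\cite{GIK} for binary schemas.

\medskip\noindent\emph{Type (O1).} Create one tuple for each clause $c_j$. It has $0$ throughout $S$, the sign of $c_j$ throughout $T\setminus S$, and $j$ throughout $R\setminus(T+B)$. Its $B$-cell is the clause cell and ranges over the variables of $c_j$.

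Outside $B$, two tuples of equal sign agree precisely on the free set $T$, and two tuples of opposite signs agree precisely on the separating set $S$. So a sample is consistent exactly when no variable is picked by both a positive and a negative clause.

\medskip\noindent\emph{Types (O2) and (O3).} The tuple identifiers will be pairs. In an attribute $A\ne B$, the tuple $(p,q)$ has the value
\[
\begin{cases}
0&\text{if }A\in S\cap T,\\
p&\text{if }A\in S\setminus T,\\
q&\text{if }A\in T\setminus S,\\
(p,q)&\text{otherwise.}
\end{cases}
\]
Outside $B$, two distinct tuples agree precisely on $S$ if they share $p$, on $T$ if they share $q$, and on the free set $S\cap T$ if they share neither. Consistency thus amounts to two rules:
\begin{enumerate}
\item[(i)] Tuples that share $p$ have different $B$-values.
\item[(ii)] Tuples that share $q$ have different $B$-values in type (O2), and equal $B$-values in type (O3).
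\end{enumerate}
In type (O2), these are the rules of list edge coloring in a bipartite graph, as in timetabling~\cite{EIS}. For that type we use a cyclic truth-setting gadget of the kind familiar from three-dimensional matching~\cite{GJ}.

For every clause index $j$ and every variable $x$ of the formula, create the tuple $(j,x)$. Its $B$-cell is uniform over two values $f_{j,x}$ and $t_{j,x}$, defined by
\begin{align*}
f_{j,x}&=\langle x,j\rangle,& t_{j,x}&=\langle x,(j+1)\bmod n\rangle&&\text{in type (O2)},\\
f_{j,x}&=\langle x,0\rangle,& t_{j,x}&=\langle x,1\rangle&&\text{in type (O3)}.
\end{align*}
For a fixed $x$, rule (ii) holds exactly when all tuples $(j,x)$ take their $t$-values or all take their $f$-values. This is immediate in type (O3). In type (O2), both of these choices give distinct values. Any other choice has an index $j$ that takes its $t$-value while $(j+1)\bmod n$ takes its $f$-value, and these two values coincide. So the choices that obey rule (ii) are the truth assignments, where $x$ is true if the $t$-values are taken.

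For each $j$, add a tuple $(j,*_j)$, where $*_j$ is a new symbol. Its $B$-cell is the clause cell of $c_j$. In it, a literal $x$ is represented by $f_{j,x}$, and a literal $\neg x$ by $t_{j,x}$. Rule (ii) does not affect this tuple. Tuples $(j,x)$ and $(j,x')$ with $x\ne x'$ have disjoint supports in $B$. Hence rule (i) says precisely that the literal picked for each clause is true under the assignment. A selection has such an assignment exactly when it is compatible.

\medskip\noindent\emph{Type (O4).} Let $D=K\setminus M$ and fix $B\in D$. Every tuple will have $0$ throughout $M$ and its own identifier throughout $R\setminus K$. All agree sets then lie between $M$ and $K$. So a sample is consistent exactly when every two tuples agree on all of $D$ or on none of $D$.

For each clause $c_j$, create a \emph{clause tuple} with the value $j$ throughout $D-B$. Its $B$-cell is the clause cell and ranges over the \emph{occurrences} $\langle j,\ell\rangle$, where $\ell$ is a literal of $c_j$. For every two occurrences $u=\langle j,x\rangle$ and $v=\langle k,\neg x\rangle$, create a \emph{guard tuple} in which each cell of $D$ is uniform over $\{u,v\}$.

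If a sample picks both $u$ and $v$ in the clause cells, then their guard agrees with one of the two clause tuples on $B$. It disagrees with that tuple on the nonempty set $D-B$, so the sample is inconsistent. Conversely, take a compatible selection. For each guard, choose one of its two occurrences that is not picked, and write it throughout $D$. Two guards then agree on all or none of $D$, and a clause tuple agrees with no other tuple anywhere in $D$. This sample is consistent.
\end{proof}

\begin{proposition}\label{prop:hard}
Suppose that $F$ has an obstruction.
\begin{enumerate}
\item Possible consistency is NP-complete, even if every cell is uniform over at most three values.
\item MPD is NP-hard, even for CIRs that have a consistent sample and at most two possible values in each cell.
\end{enumerate}
\end{proposition}

\begin{proof}
For Part~1, apply Lemma~\ref{lem:selection} to a non-mixed 3CNF formula and make the clause cells uniform.

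For Part~2, we reduce from maximum independent set. Given a graph with at least two vertices, take the clause $x_u\lor x_v$ for each edge $uv$ and the clause $\neg x_v\lor\neg y_v$ for each vertex $v$. Apply Lemma~\ref{lem:selection}. Make the cells of the edge clauses uniform, and give $\neg x_v$ and $\neg y_v$ the probabilities $2/3$ and $1/3$.

For a selection, let $I$ be the set of vertices $v$ for which $\neg x_v$ is picked. Compatibility means that each edge clause picks an endpoint outside $I$. So the sets $I$ that arise from consistent samples are exactly the independent sets, including the empty one. The probability of such a sample is $\gamma\cdot2^{|I|}$, where $\gamma>0$ depends only on the graph. A most probable one therefore yields a maximum independent set.
\end{proof}

\begin{remark}\label{rem:two}
Unless $\mathrm{P}=\mathrm{NP}$, three cannot be lowered to two in Part~1. With one uncertain attribute and two values per cell, each pair of tuples constrains two Boolean choices. Possible consistency is then an instance of 2SAT, whatever $F$ is.
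\end{remark}

\section{General Sets of Functional Dependencies}\label{sec:general}

\subsection{Classification}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $R$ be a schema with any choice of uncertain attributes, and let $F$ be any set of FDs over $R$.
\begin{enumerate}
\item If $F$ is left-certain, then possible consistency, MPD and the probability of consistency are solvable in polynomial time.
\item If $F$ is decomposable but not left-certain, then possible consistency and MPD are solvable in polynomial time. The probability of consistency is $\fpsp$-complete and has an FPRAS.
\item If $F$ is not decomposable, then possible consistency is NP-complete and MPD is NP-hard. The probability of consistency is $\fpsp$-complete and has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
All lower bounds hold even if every cell is uniform over at most three values. Given $R$ and $F$, the case that applies can be determined in time polynomial in their size.
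\end{theorem}

\begin{example}
We return to Example~\ref{ex:intro}. The set $\Delta_1$ is equivalent to $\{\att{patient}\to\un{\att{specialist}}\;\att{room}\}$, so it is in Case~1.

In $\Delta_2$, the last FD can be replaced by $\att{room}\;\att{time}\to\att{patient}$, which gives a decomposition. The set $\{\att{time}\}$ is separating for $\un{\att{specialist}}$. By Lemma~\ref{lem:leftcertain}, $\Delta_2$ is in Case~2.

The set $\Delta_3$ has an obstruction of type (O3), with $S=\{\att{time}\}$ and $T=\{\att{patient}\}$. By the next theorem, it is in Case~3.
\end{example}

The link between the two halves of Section~\ref{sec:cases} is the following statement, which involves no complexity assumption.

\begin{theorem}\label{thm:structure}
A set of FDs is decomposable if and only if it has no obstruction.
\end{theorem}

We prove its two directions in turn, and then give the recognition algorithm.

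\subsection{Decomposable Sets Have No Obstruction}

\begin{lemma}\label{lem:easy}
If $F$ is decomposable, then it has no obstruction.
\end{lemma}

\begin{proof}
Obstructions depend only on the closed sets, so we may assume that $F$ is itself a decomposition. Each of (O1)--(O3) requires an active attribute $B$. Such a $B$ occurs on a left side. Hence $B\in Y$ for a part $X\lra Y$ with $X$ certain, and $B$ occurs in no other part. In particular, adding or removing $B$ does not change whether a set violates an FD of another part.

Let $S$ be a closed set that omits $B$. Then $X\not\subseteq S$, and so $X\not\subseteq S+B$. Thus $S+B$ fails to be closed exactly when $Y-B\subseteq S$. Next, let $T$ be $B$-joining. The only FD that $T$ can violate is $X\to Y$, so $X\subseteq T$. As $T+B$ is closed, $Y-B\subseteq T$. We have shown that all $B$-separating and $B$-joining sets contain $Y-B$, and that no $B$-free set does. This excludes (O1)--(O3).

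For (O4), let $M\subseteq W\subseteq K$, where $M$ and $K$ are closed and $\cert(M)=\cert(K)$. Consider an FD of $F$ whose left side is contained in $W$. One of its two sides is certain. If it is the left side, then that side lies in $M$, and so does the right side. If it is the right side, then that side lies in $\cert(K)\subseteq M$. In both cases $W$ does not violate the FD. So every such $W$ is closed, which excludes (O4).
\end{proof}

\subsection{Constructing a Decomposition}\label{sec:construct}

Throughout this subsection, $F$ has no obstruction. Let $B$ be active. The intersection of two $B$-separating sets is closed and omits $B$. Since (O2) does not occur, it is again $B$-separating. So there is a \emph{least} $B$-separating set $S_B$. Define
\[
P_B=S_B+B\qquad\text{and}\qquad K_B=P_B^+.
\]
Note that $P_B$ is not closed. The plan is to group the active attributes by the set $P_B$, and to build one matching constraint for each group.

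\begin{lemma}\label{lem:basic}
Let $B$ be active.
\begin{enumerate}
\item[(a)] A closed set that omits $B$ is $B$-separating if and only if it contains $S_B$.
\item[(b)] $K_B-B$ is not closed.
\item[(c)] If $Z$ is closed, $B\in Z$, and $Z-B$ is not closed, then $K_B\subseteq Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every $B$-separating set contains $S_B$. No $B$-free set does, since (O1) does not occur.

(b) If $K_B-B$ were closed, it would be a $B$-free set that contains $S_B$, contrary to (a).

(c) The set $Z-B$ is $B$-joining. Its intersection with $S_B$ equals $Z\cap S_B$, which is closed. Since (O3) does not occur, this intersection is $B$-separating, and so it contains $S_B$. Hence $P_B\subseteq Z$, and therefore $K_B\subseteq Z$.
\end{proof}

The next lemma is an exchange property. It identifies the uncertain attributes that belong in the same matching constraint as $B$.

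\begin{lemma}\label{lem:exchange}
Let $B$ be active, and let $A\in S_B$ be an uncertain attribute such that $S_B-A$ is closed. Then $A$ is active and $P_A=P_B$.
\end{lemma}

\begin{proof}
By the minimality of $S_B$, the set $S_B-A$ is $B$-free. So $P_B-A$ is closed. As $P_B$ is not closed, $P_B-A$ is $A$-separating. Hence $A$ is active and $S_A\subseteq P_B-A$, which gives $P_A\subseteq P_B$.

Both $S_B-A$ and $S_B$ are closed, so $S_B-A$ is $A$-free. By Lemma~\ref{lem:basic}(a), it does not contain $S_A$. But $S_A\subseteq(S_B-A)+B$. It follows that $B\in S_A$ and that
\[
S_A-B=S_A\cap(S_B-A),
\]
which is closed. The argument of the first paragraph now applies with $A$ and $B$ exchanged, and gives $P_B\subseteq P_A$.
\end{proof}

The absence of (O4) supplies the certain side of the matching constraint.

\begin{lemma}\label{lem:generated}
If $B$ is active, then $K_B=\cert(K_B)^+$.
\end{lemma}

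\begin{proof}
Suppose not, and choose a maximal closed set $M$ with $\cert(K_B)\subseteq M\subsetneq K_B$. All attributes of $K_B\setminus M$ are uncertain, and no closed set lies strictly between $M$ and $K_B$. Since (O4) does not occur, $M=K_B-A$ for a single uncertain attribute $A$.

We have $A\in P_B$, as otherwise $K_B=P_B^+\subseteq M$. We also have $A\ne B$, by Lemma~\ref{lem:basic}(b). So $A\in S_B$, and $S_B-A=S_B\cap M$ is closed. By Lemma~\ref{lem:exchange}, $A$ is active and $K_A=K_B$. Then $K_A-A=M$ is closed, which contradicts Lemma~\ref{lem:basic}(b) for $A$.
\end{proof}

This yields a test for being closed.

\begin{lemma}\label{lem:test}
A set $Z\subseteq R$ is closed if both of the following hold:
\begin{enumerate}
\item[(i)] $\cert(Z)^+\subseteq Z$;
\item[(ii)] $\cert(K_B)\subseteq Z$ for every active $B$ with $P_B\subseteq Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
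By (i), we can choose a maximal closed set $W$ with $\cert(Z)^+\subseteq W\subseteq Z$. Suppose that some $B$ lies in $Z\setminus W$. Then $B$ is uncertain, and $W$ is $B$-separating by maximality. So $B$ is active and $P_B\subseteq W+B\subseteq Z$. By Lemma~\ref{lem:generated} and (ii),
\[
B\in K_B=\cert(K_B)^+\subseteq\cert(Z)^+\subseteq W,
\]
a contradiction. Hence $Z=W$.
\end{proof}

Partition the active attributes into \emph{blocks}, where $A$ and $B$ share a block if $P_A=P_B$. For a block $Q$ and any $B\in Q$, define
\begin{equation}\label{eq:sides}
X_Q=\cert(K_B)\qquad\text{and}\qquad Y_Q=\cert(P_B)\cup Q.
\end{equation}

\begin{lemma}\label{lem:implied}
For every block $Q$, the set $F$ implies $X_Q\lra Y_Q$.
\end{lemma}

\begin{proof}
Fix $B\in Q$. By Lemma~\ref{lem:generated}, $X_Q^+=K_B=P_B^+$. Since $Y_Q\subseteq P_B$, it suffices to show that $P_B\subseteq Y_Q^+$.

Suppose that some $A\in P_B$ is not in $Y_Q^+$. Then $A$ is uncertain, $A\notin Q$, and $A\in S_B$. We apply Lemma~\ref{lem:test} to $Z=S_B-A$. The set $\cert(Z)^+$ is contained in both $S_B$ and $Y_Q^+$, so it is contained in $Z$. This is (i). If $P_{B'}\subseteq Z$ for an active $B'$, then $K_{B'}\subseteq S_B$, and so $\cert(K_{B'})\subseteq Z$. This is (ii). Hence $S_B-A$ is closed. Lemma~\ref{lem:exchange} now gives $A\in Q$, a contradiction.
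\end{proof}

Finally, define
\begin{equation}\label{eq:G}
\begin{split}
G_0&=\{W\to A\mid W\subseteq\cert(R),\ A\in W^+,\ A\text{ is not active}\},\\
G&=G_0\cup\bigcup_{Q}(X_Q\lra Y_Q),
\end{split}
\end{equation}
where $Q$ ranges over the blocks. Recall that certain attributes are never active. Here and below, $(\cdot)^+$ is the closure under $F$.

\begin{lemma}\label{lem:decomp}
$G$ is a decomposition of $F$.
\end{lemma}

\begin{proof}
The left sides in $G_0$ and the sets $X_Q$ are certain. The uncertain attributes of $X_Q\lra Y_Q$ are exactly those of $Q$, and $G_0$ mentions no active attribute. So $G$ meets the three conditions of Definition~\ref{def:decomp}. By Lemma~\ref{lem:implied}, $F$ implies $G$.

It remains to show that every set $Z$ that is closed under $G$ is closed under $F$. We check the conditions of Lemma~\ref{lem:test}. For (ii), let $B\in Q$ with $P_B\subseteq Z$. Then $Y_Q\subseteq Z$, and so $\cert(K_B)=X_Q\subseteq Z$.

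For (i), let $Z_0=\cert(Z)^+$. Every attribute of $Z_0$ that is not active lies in $Z$, because of $G_0$. In particular, $\cert(Z_0)\subseteq Z$. Now let $B\in Z_0$ be active, with block $Q$. The set $Z_0-B$ contains $\cert(Z)$ and is smaller than $\cert(Z)^+$, so it is not closed under $F$. By Lemma~\ref{lem:basic}(c), $K_B\subseteq Z_0$. Therefore $X_Q\subseteq\cert(Z_0)\subseteq Z$, and the FD $X_Q\to Y_Q$ gives $B\in Z$. Thus $Z_0\subseteq Z$.
\end{proof}

Lemmas~\ref{lem:easy} and~\ref{lem:decomp} together prove Theorem~\ref{thm:structure}.

\subsection{Recognizing the Three Cases}

There may be exponentially many closed sets, so we do not search for an obstruction. We instead construct a candidate for $G$ and test it.

\begin{proposition}\label{prop:recognize}
Given $R$, its uncertain attributes and $F$, one can decide in polynomial time whether $F$ is left-certain and whether it is decomposable.
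\end{proposition}

\begin{proof}
Let $B$ be uncertain and let $S$ be $B$-separating. Then $S+B$ violates some $X\to Y$ in $F$. The set $S'=(X-B)^+$ is contained in $S$, and $S'+B$ violates the same FD. So every $B$-separating set contains a $B$-separating set of the form $(X-B)^+$, where $X$ is a left side in $F$. By testing these at most $|F|$ candidates for each $B$, we find the active attributes. By Lemma~\ref{lem:leftcertain}, this decides whether $F$ is left-certain.

For each active $B$, take as $S_B$ a $B$-separating candidate of smallest size. From these sets, define $P_B$, $K_B$, the blocks and $G$ as in Section~\ref{sec:construct}, using \eqref{eq:sides} and~\eqref{eq:G}. Whatever $F$ is, this $G$ meets the three conditions of Definition~\ref{def:decomp}. If $F$ is decomposable, then it has no obstruction by Lemma~\ref{lem:easy}. In that case the chosen $S_B$ is the least $B$-separating set, and $G$ is equivalent to $F$ by Lemma~\ref{lem:decomp}. Hence $F$ is decomposable if and only if it is equivalent to $G$.

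We can test this without listing $G_0$. The set $F$ implies $G_0$ by definition, so it implies $G$ exactly when $X_Q^+=Y_Q^+$ for all blocks $Q$. To test whether $G$ implies $F$, we compute the closure under $G$ of each left side in $F$. Applying all of $G_0$ to a set $Z$ simply adds the attributes of $\cert(Z)^+$ that are not active. We alternate this step with the matching constraints, and reach the closure within $|R|$ rounds.
\end{proof}

\subsection{Recap}

We assemble the proof of Theorem~\ref{thm:main}. The algorithms of Cases~1 and~2 are given by Proposition~\ref{prop:alg}. In Cases~2 and~3, $F$ is not left-certain, so the probability of consistency is $\fpsp$-complete by Proposition~\ref{prop:count}. In Case~3, $F$ has an obstruction by Theorem~\ref{thm:structure}, so possible consistency is NP-complete by Proposition~\ref{prop:hard}(1). The other lower bounds of that case follow from Section~\ref{sec:obs}. Both reductions use only uniform cells with at most three values. The last claim of the theorem is Proposition~\ref{prop:recognize}.\qed

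\section{Conclusions}\label{sec:conclusions}

We have classified the three consistency problems for CIRs under all sets of FDs, as asked in~\cite{GIK}. Unless $\mathrm{P}=\mathrm{NP}$, every FD set with a tractable possible-consistency problem splits into independent parts: one with certain left sides, and matching constraints with a certain side. Unless $\mathrm{NP}=\mathrm{RP}$, these are also exactly the sets whose probability of consistency has an FPRAS.

The classification is unchanged under any bound of three or more on the number of values per cell. For MPD it is unchanged under a bound of two as well, by Proposition~\ref{prop:hard}(2). For possible consistency, Remark~\ref{rem:two} shows that a bound of two makes more FD sets tractable, and we have not determined all of them. Another open direction is to allow correlations among the cells of a tuple. Our lower bounds carry over to that setting, but the parts of a decomposition are no longer independent.

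\begin{thebibliography}{99}

\bibitem{AS} M.~Alattar and A.~Sali. Strongly possible functional dependencies for SQL. \emph{Acta Cybernetica}, 25(3):647--675, 2022.

\bibitem{BL} A.~Badia and D.~Lemire. On desirable semantics of functional dependencies over databases with incomplete information. arXiv:1703.08198, 2017.

\bibitem{BDFS} C.~Beeri, M.~Dowd, R.~Fagin, and R.~Statman. On the structure of Armstrong relations for functional dependencies. \emph{Journal of the ACM}, 31(1):30--46, 1984.

\bibitem{DL} P.~Dagum and M.~Luby. Approximating the permanent of graphs with large factors. \emph{Theoretical Computer Science}, 102(2):283--305, 1992.

\bibitem{DD} A.~Darmann and J.~D\"ocker. Monotone 3-Sat-4 is NP-complete. arXiv:1603.07881, 2016.

\bibitem{EIS} S.~Even, A.~Itai, and A.~Shamir. On the complexity of timetable and multicommodity flow problems. \emph{SIAM Journal on Computing}, 5(4):691--703, 1976.

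\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. W.~H. Freeman, 1979.

\bibitem{GIK} A.~Gilad, A.~Imber, and B.~Kimelfeld. The consistency of probabilistic databases with independent cells. In \emph{ICDT}, volume 255 of LIPIcs, pages 22:1--22:19, 2023. arXiv:2212.12104.

\bibitem{Gold} E.~M. Gold. Complexity of automaton identification from given data. \emph{Information and Control}, 37(3):302--320, 1978.

\bibitem{GVS} E.~Gribkoff, G.~Van den Broeck, and D.~Suciu. The most probable database problem. In \emph{BUDA}, 2014.

\bibitem{JSV} M.~Jerrum, A.~Sinclair, and E.~Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{Journal of the ACM}, 51(4):671--697, 2004.

\bibitem{KL} B.~Kimelfeld and E.~Livshits. Optimal repairs for unary functional dependencies: Resolving the case of updates. arXiv:2608.15328, 2026.

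\bibitem{Ko} K.-I. Ko. Some observations on the probabilistic algorithms and NP-hard problems. \emph{Information Processing Letters}, 14(1):39--43, 1982.

\bibitem{LKR} E.~Livshits, B.~Kimelfeld, and S.~Roy. Computing optimal repairs for functional dependencies. \emph{ACM Transactions on Database Systems}, 45(1), Article~4, 2020.

\end{thebibliography}
\end{document}
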